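# Optimal Error Bounds for Implicit Sinkhorn Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradients of a Sinkhorn layer are evaluated at an approximate transportation plan. Eisenberger et al. bound the resulting error in terms of the ratio $\rho$ between the largest and smallest entries of the plan, which grows exponentially as the regularization decreases. We improve these bounds and, for square problems and general approximate plans, determine the optimal coefficients up to absolute factors. For the cost gradient, the factor $\rho$ becomes $1+\min\{\rho n^{-1/2},\rho^{3/4}n^{-1/4},n^2\}$, and actual Sinkhorn iterates attain the ceiling $n^2$. For the marginal gradients, a bound independent of the cost exists if and only if the marginals are nondegenerate. Finally, we give a corrected backward pass with a global second-order error bound. It needs no additional matrix factorization.

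## 1. Introduction

Neural networks that match, sort or register objects often contain an entropy regularized transport problem as a layer [3]. Training requires the derivative of its solution. Implicit differentiation obtains this derivative from one linear system, without storing the iterations of the forward pass.

The formula is exact only at the optimal plan, whereas the forward pass stops after finitely many steps. Eisenberger, Toker, Leal-Taixé, Bernard and Cremers [6, Theorem 5] prove that the gradient error is at most a constant times the forward error. Their constants involve the entry ratio $\rho$ of the plan. Unless the cost is a sum of a row term and a column term, $\rho\ge e^{c/\lambda}$ for some $c>0$, where $\lambda$ is the regularization weight. The guarantee therefore deteriorates rapidly as the layer approaches a hard assignment.

We determine how much of this deterioration is real. Our contributions are:

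1. We prove global error bounds (Theorem 3). The bound for the cost gradient is never worse than that of [6], and is polynomial in the dimensions and $1/\lambda$. For square problems, all four coefficients have optimal order for every $\rho>1$ (Theorem 6).
2. We characterize the marginals whose gradients are stable uniformly over all costs (Theorem 4).
3. We give a backward pass whose error is controlled by the Kullback–Leibler divergence to the optimal plan, and is therefore of second order (Theorem 5).

## 2. Related work

Implicit Sinkhorn gradients appear in the work of Luise et al. [9] and are derived for general losses, costs and marginals in [6]. The latter contains the closest earlier error bounds that we know of; see Table 1. Pauwels and Vaiter [11] prove linear convergence of the unrolled derivatives, with instance-dependent constants. Li et al. [8] study the ill-conditioning of the implicit linear system. Dong et al. [5] bound the spectrum of the exact Jacobian by the extreme entries of the plan.

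Our analysis uses a classical fact about weighted least squares: the associated projections are bounded independently of the weights. This is due to Dikin [4], Stewart [12] and Todd [13]; see Vavasis [14] for networks and Wei [15] for stability questions. The $\rho$-independent part of Lemma 2 is an instance of this fact, and we do not claim it as new. The intermediate range of $\rho$ and the matching lower bounds need further arguments.

Ablin et al. [1] call gradient estimates with quadratic error *super-efficient*. Ye et al. [16] show that a Newton step before implicit differentiation achieves this locally in general bilevel problems. Algorithm 1 adapts their idea. We add a global bound with explicit constants and avoid factorizing a second matrix.

| Coefficient | [6] | Ours, $\rho\le n$ | Ours, $n\le\rho\le n^3$ | Ours, $\rho\ge n^3$ |
|---|---|---|---|---|
| Cost, $C_1/\lambda$ | $\rho$ | $1+\rho/\sqrt n$ | $\rho^{3/4}n^{-1/4}$ | $n^2$ |
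| Cost, $\sigma_+C_2/\lambda$ | $1$ | $1$ | $1$ | $1$ |
| Marginals, $C_1/\sigma_-$ | $\kappa\sqrt\rho$ | $\sqrt{\rho/n}$ | $(\rho/n)^{1/4}$ | $\sqrt n$ |
| Marginals, $C_2$ | $\kappa\sqrt\rho$ | $\sqrt\rho$ | $(\rho n)^{1/4}$ | $n$ |

**Table 1. Comparison of error bounds.** Orders for $n\times n$ plans, in the Euclidean norms of [6] and the notation of Section 4.1. The last two rows convert our maximum norm bound (7) by the factor $\sqrt{2n}$.

## 3. Background

**Optimal transport.** Let $m,n\ge2$ and $k:=\min\{m,n\}$. Fix positive probability vectors $a\in\mathbb R^m$, $b\in\mathbb R^n$. A transportation plan is a nonnegative matrix with row sums $a$ and column sums $b$. We identify matrices with vectors, so that $\|\cdot\|_p$ is entrywise. The symbols $\odot,\oslash$ denote entrywise product and quotient, and $\lesssim,\gtrsim$ hide absolute constants.

**Entropy regularization.** Given a cost $C$ and $\lambda>0$, let $P$ be the plan minimizing $\langle P,C\rangle+\lambda\sum P_{ij}(\log P_{ij}-1)$. It is the unique plan that is a *scaling* of $K=\exp(-C/\lambda)$, meaning that it arises by multiplying the rows and columns of $K$ by positive numbers [3]. Starting from $K$, each Sinkhorn iteration normalizes the rows and then the columns. We write $P^{(\tau)}$ for the result of $\tau$ iterations.

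**Electrical networks.** We view the rows and columns as vertices of a complete bipartite graph, with edges oriented from rows to columns. A potential $\psi$ on the vertices has drops $(\partial\psi)_{ij}=\psi_i-\psi_j$. A matrix is a flow. Its divergence is the row sum at a row, and minus the column sum at a column.

Call a nonnegative matrix $X$ *connected* if its support connects all vertices. For vertices $s\ne t$, there is then a unique vector of drops $d_{st}$ such that $f_{st}:=X\odot d_{st}$ is a unit flow from $s$ to $t$. This is the unit current. The corresponding potential difference between $s$ and $t$ is the effective resistance $\mathcal R_{st}=\langle f_{st},d_{st}\rangle$. By Rayleigh's principle, it is nonincreasing in every entry of $X$ [10, Chapter 2].

## 4. Method

### 4.1. Problem formulation

Define the injective map $E:\mathbb R^{m+n-1}\to\mathbb R^{m\times n}$ by $E(u,\tilde v)_{ij}=u_i+v_j$, where $v=(\tilde v,0)$. Its range consists of all drops $\partial\psi$. For a connected $X$, put $D_X=\operatorname{diag}(X)$ and
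$$
L_X=E^\top D_XE,\quad M_X=L_X^{-1}E^\top D_X,\quad R_X=I-EM_X,\quad H_X=D_XR_X .
$$
The maps $EM_X$ and $R_X$ are complementary projections, orthogonal for the weights $X$. In particular,
$$
EM_Xg=\partial\psi\iff X\odot(g-\partial\psi)\text{ is divergence-free}.\tag{1}
$$
For a twice continuously differentiable loss $\ell$, the implicit backward pass at $X$ returns
$$
G_C(X)=-\lambda^{-1}H_X\nabla\ell(X),\qquad G_{ab}(X)=M_X\nabla\ell(X).
$$
At $X=P$ these are the exact gradients with respect to the cost and the marginals, with the last coordinate of $b$ eliminated [6, Theorems 3 and 4]. As in the implementation and error analysis of [6], the diagonal of $L_X$ contains the marginals of $X$ itself.

Let $Q$ be a positive approximation of $P$, such as $P^{(\tau)}$. We study
$$
e_C:=G_C(P)-G_C(Q),\qquad e_{ab}:=G_{ab}(P)-G_{ab}(Q).
$$
Suppose that the entries of $P$ and $Q$ lie in $[\sigma_-,\sigma_+]$ with $\sigma_->0$, and set $\rho=\sigma_+/\sigma_-$. Assume $\|\nabla\ell\|_2\le C_1$ and $\|\nabla^2\ell\|_F\le C_2$ on the segment from $P$ to $Q$. With such assumptions on a whole ball around $P$, Theorem 5 of [6] gives
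$$
\begin{aligned}
\|e_C\|_2&\le\lambda^{-1}(\rho\, C_1+\sigma_+C_2)\|P-Q\|_2,\\
\|e_{ab}\|_2&\le\kappa\sqrt\rho\,(C_1/\sigma_-+C_2)\|P-Q\|_2,
\end{aligned}\tag{2}
$$
where $\kappa\ge1$ is the spectral norm of the pseudoinverse of $E$. Scaling preserves the cross ratios $K_{ij}K_{i'j'}/(K_{ij'}K_{i'j})$, so
$$
\rho\ge\exp\Big(\frac1{2\lambda}\max_{i,i',j,j'}|C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}|\Big).
$$

### 4.2. Error bounds via electrical flows

Our main result is Theorem 3. The first step expresses the difference between two backward passes exactly; see Appendix A.1.

**Lemma 1.** *For all connected $X,X'$,*
$$
M_X-M_{X'}=L_X^{-1}E^\top D_{X-X'}R_{X'},\qquad H_X-H_{X'}=R_X^\top D_{X-X'}R_{X'}.\tag{3}
$$

The operators in (3) are built from unit currents and their drops. To state their size, define
$$
\Phi:=\min\Big\{\frac{2\rho}k,\ 7\sqrt{\frac\rho k},\ 2k\Big\},\qquad
\Gamma:=\min\big\{\rho,\ 2+2\sqrt{\rho\Phi},\ 2k\sqrt{mn}\big\}.\tag{4}
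$$

**Lemma 2.** *Let $X$ be connected and $s\neq t$.*

*(a) We have $\|f_{st}\|_2^2\le2k$ and $\|d_{st}\|_\infty\le\mathcal R_{st}$. Every row of $R_X$ has $\ell_1$ norm at most $2k$ and $\ell_2$ norm at most $\sqrt{2k}$.*

*(b) If the entries of $X$ lie in $[\sigma_-,\sigma_+]$, then*
$$
\mathcal R_{st}\le\frac2{k\sigma_-},\qquad\|d_{st}\|_2^2\le\frac2{k\sigma_-^2},\qquad\|f_{st}\|_2^2\le\Phi.\tag{5}
$$

The middle term of $\Phi$ has a simple interpretation. A current following a path of heavy edges leaks through the light edges, and disperses after about $\sqrt{\rho/k}$ steps. Appendix A.2 proves the bound for arbitrary weights. Combining the lemmas gives the following result; see Appendix A.3.

**Theorem 3 (Error bounds).** *In the setting of Section 4.1,*
$$
\|e_C\|_2\le\lambda^{-1}\big(\Gamma C_1+\sigma_+C_2\big)\|P-Q\|_2,\tag{6}
$$
$$
\|e_{ab}\|_\infty\le\sqrt\Phi\,\Big(\frac{3C_1}{\sigma_-\sqrt k}+C_2\Big)\|P-Q\|_2.\tag{7}
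$$
*Moreover, for every cost and every positive $Q$,*
$$
\|e_C\|_2\le\lambda^{-1}\big(2k\sqrt{mn}\,C_1+C_2\big)\|P-Q\|_2.\tag{8}
$$

One term of (7) still contains $1/\sigma_-$. Whether a cost-independent quantity can replace it depends on
$$
\Delta:=\min\big\{|a(I)-b(J)|:\ I\subseteq[m],\ J\subseteq[n],\ (I,J)\ne(\emptyset,\emptyset),([m],[n])\big\},
$$
where $a(I)=\sum_{i\in I}a_i$. The condition $\Delta>0$ is the classical nondegeneracy condition for transportation polytopes [2, 7]. We prove the next result in Appendix A.4.

**Theorem 4 (Marginal gradients).** *Fix $a,b$ and $\lambda$.*

*(a) If $\Delta>0$, then for every cost and every positive $Q$,*
$$
\|e_{ab}\|_\infty\le\sqrt{2k}\,\Big(\frac{2\log(2m+2n)}{\Delta}\,C_1+C_2\Big)\|P-Q\|_1 .
$$
*For no such $a,b$ can the full coefficient of $C_1$ be replaced by a number below $1/(8\Delta)$.*

*(b) If $\Delta=0$, there is a linear loss with coefficients in $\{0,1\}$ with the following property. For every $\tau\ge1$, there is a sequence of costs along which $Q=P^{(\tau)}$ satisfies $\|P-Q\|_1\to0$ and $\|e_{ab}\|_\infty\ge1/7$.*

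### 4.3. Algorithm

The preceding bounds are linear in the forward error. We can do better by using the marginal residual of $Q$. Let $\tilde b$ be $b$ without its last entry.

> **Algorithm 1: Corrected backward pass**
>
> **Input:** a scaling $Q$ of $K$, marginals $a,b$, loss $\ell$.
>
> 1. $Q^+\leftarrow Q+Q\odot EL_Q^{-1}\big([a;\tilde b]-E^\top Q\big)$.
> 2. $g\leftarrow\nabla\ell(Q^+)$ and $\phi\leftarrow L_Q^{-1}E^\top(Q\odot g)$.
> 3. $y\leftarrow Q^+\odot(g-E\phi)$ and $\phi'\leftarrow L_Q^{-1}E^\top y$.
>
> **Output:** $\widehat G_C=-\lambda^{-1}(y-Q\odot E\phi')$ and $\widehat G_{ab}=\phi+\phi'$.

Write $\mathrm{KL}(Q\|P)=\sum_{ij}\big(Q_{ij}\log(Q_{ij}/P_{ij})-Q_{ij}+P_{ij}\big)$, and let $\mathcal R(Q)$ be the largest diagonal entry of $L_Q^{-1}$.

**Theorem 5 (Second-order bounds).** *Let $Q$ be any scaling of $K$. Suppose that $\ell$ is defined on the segment from $P$ to $Q^+$ and satisfies the bounds $C_1,C_2$ there. Then*
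$$
\begin{aligned}
\|G_C(P)-\widehat G_C\|_2&\le\lambda^{-1}\big(4k(k+2)\,C_1+\sqrt{2k}\,C_2\big)\,\mathrm{KL}(Q\|P),\\
\|G_{ab}(P)-\widehat G_{ab}\|_\infty&\le\big(\sqrt{2k}\,(2k+4)\,\mathcal R(Q)\,C_1+2k\,C_2\big)\,\mathrm{KL}(Q\|P).
\end{aligned}
$$

The proof in Appendix A.5 does not require $Q$ to be close to $P$.

### 4.4. Practical considerations

**Convergence rate.** The inequality $\log x\le x-1$ gives $\mathrm{KL}(Q\|P)\le\sum(P_{ij}-Q_{ij})^2/P_{ij}$. On a fixed instance, a forward error $O(\theta^\tau)$ thus gives a gradient error $O(\theta^{2\tau})$ for Algorithm 1, compared with $O(\theta^\tau)$ in (2).

**Computation cost.** The three linear systems share the matrix $L_Q$. For $m=n$, the correction adds $O(n^2)$ operations to the $O(n^3)$ factorization. Memory remains $O(n^2)$.

**Uniform marginals.** Here $\Delta=1/(mn)$ if $m,n$ are coprime, and $\Delta=0$ otherwise. In the common square case, a small forward error therefore certifies the cost gradient, but does not by itself certify the marginal gradients.

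## 5. Worst-case instances

Explicit examples show that Theorem 3 is tight. They are obtained by placing heavy weights on a block, a pair of stars, or a path; see Appendix A.6.

**Theorem 6 (Optimality).**

*(a) Fix $m=n\ge8$ and $\rho>1$. Suppose that*
$$
\begin{aligned}
\|e_C\|_2&\le\lambda^{-1}(A_1C_1+A_2\sigma_+C_2)\|P-Q\|_2,\\
\|e_{ab}\|_\infty&\le(B_1C_1/\sigma_-+B_2C_2)\|P-Q\|_2
\end{aligned}
$$
*hold for all instances of Section 4.1 with these parameters and $\|Q\|_1=1$. Then*
$$
A_1\gtrsim\Gamma,\qquad A_2\ge1,\qquad B_1\gtrsim\sqrt{\Phi/n},\qquad B_2\gtrsim\sqrt\Phi .
$$

*(b) For all $m,n\ge8$, $\lambda>0$ and $\tau\ge1$, there are $C,a,b$ and a nonzero linear loss such that $Q=P^{(\tau)}\ne P$ and*
$$
\|e_C\|_2\gtrsim\lambda^{-1}k\sqrt{mn}\,\|\nabla\ell\|_2\,\|P-Q\|_2 .
$$

## 6. Conclusion

The two outputs of an implicit Sinkhorn layer behave differently at small regularization. The cost gradient is always stable, with a polynomial constant of known order. The marginal gradients are uniformly stable exactly for nondegenerate marginals. Reusing the factorization makes both accurate to second order.

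**Limitations.** We assume exact arithmetic and report no experiments. Optimality for every $\rho$ concerns square problems and general approximate plans. Actual Sinkhorn iterates attain the order of the $C_1$ term in (8), but might admit smaller constants in (7), or in (6) for intermediate $\rho$. Finally, $Q^+$ can have negative entries when $Q$ is inaccurate, so Algorithm 1 needs a loss defined at such matrices.

## References

[1] P. Ablin, G. Peyré, T. Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. ICML, 2020.

[2] E. Bolker. Transportation polytopes. J. Combin. Theory B, 1972.

[3] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. NeurIPS, 2013.

[4] I. Dikin. On the speed of an iterative process. Upravlyaemye Sistemy, 1974.

[5] H. Dong, J. Li, Y. Gong, R. Li, Y. Liu. Sinkhorn linearization and the spectral proxy. arXiv:2608.13201.

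[6] M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard, D. Cremers. A unified framework for implicit Sinkhorn differentiation. CVPR, 2022.

[7] V. Klee, C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences*, 1968.

[8] X. Li, F. Lu, M. Tao, F. X.-F. Ye. Robust first and second-order differentiation for regularized optimal transport. arXiv:2407.02015.

[9] G. Luise, A. Rudi, M. Pontil, C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. NeurIPS, 2018.

[10] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[11] E. Pauwels, S. Vaiter. The derivatives of Sinkhorn–Knopp converge. arXiv:2207.12717.

[12] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra Appl., 1989.

[13] M. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res., 1990.

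[14] S. Vavasis. Stable numerical algorithms for equilibrium systems. SIAM J. Matrix Anal. Appl., 1994.

[15] M. Wei. Equivalent formulae for the supremum and stability of weighted pseudoinverses. Math. Comp., 1997.

[16] Z. Ye, G. Peyré, D. Cremers, P. Ablin. Enhancing hypergradients estimation: A study of preconditioning and reparameterization. arXiv:2402.16748.

## A. Proofs

Define $\chi_{st}\in\mathbb R^{m+n-1}$ by $\chi_{st}^\top\phi=\psi_s-\psi_t$ whenever $E\phi=\partial\psi$. A flow $f$ is a unit flow from $s$ to $t$ exactly when $E^\top f=\chi_{st}$. Hence
$$
d_{st}=EL_X^{-1}\chi_{st},\qquad\chi_{st}^\top M_Xg=\langle f_{st},g\rangle,\qquad\mathcal R_{st}=\chi_{st}^\top L_X^{-1}\chi_{st}.\tag{9}
$$
Every coordinate vector is $\pm\chi_{st}$ with $t$ the last column. Thus the rows of $M_X$ have the form $\pm f_{st}$, and those of $L_X^{-1}E^\top$ have the form $\pm d_{st}$. Row $(i,j)$ of $EM_X$ is the unit current from row $i$ to column $j$.

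### A.1. Proof of Lemma 1

The definitions give $M_XE=I$, $H_X=H_X^\top$ and $H_XE=0$. Therefore
$$
L_X^{-1}E^\top D_XR_{X'}=M_X-M_{X'},\qquad E^\top D_{X'}R_{X'}=0,
$$
which proves the first identity. The second follows from $R_X^\top D_XR_{X'}=H_XR_{X'}=H_X$ and $R_X^\top D_{X'}R_{X'}=R_X^\top H_{X'}=H_{X'}$. ∎

### A.2. Proof of Lemma 2

Write $f=f_{st}$ and $d=d_{st}=\partial\psi$.

(a) Current runs from higher to lower potential, so it has no directed cycles. By flow decomposition, $f$ is a convex combination of signed indicators of simple $s$–$t$ paths along which $\psi$ decreases. Each has at most $2k$ edges, so $\|f\|_2^2\le2k$. The maximum principle gives $\psi_t\le\psi\le\psi_s$, and hence $\|d\|_\infty\le\mathcal R_{st}$.

Row $(i,j)$ of $R_X$ is the indicator of that edge minus the unit current between its endpoints. It is therefore a convex combination of zero and signed indicators of simple cycles. These also have at most $2k$ edges.

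(b) With unit weights, the resistance is $2/n$ between two rows, $2/m$ between two columns, and $(m+n-1)/(mn)$ between a row and a column. Rayleigh's principle gives $\mathcal R_{st}\le2/(k\sigma_-)$. Consequently,
$$
\|d\|_2^2\le\mathcal R_{st}/\sigma_-\le 2/(k\sigma_-^2),\qquad\|f\|_2^2\le\sigma_+\mathcal R_{st}\le2\rho/k.
$$

It remains to prove $\|f\|_2^2\le7x$, where $x=\sqrt{\rho/k}$. By (a) we may assume $7x\le2k$. Rescale so that $\sigma_-=1$, which leaves $f$ unchanged. By the path decomposition, the current crossing any level of $\psi$ is at most one. So is the current leaving, or entering, any vertex.

Choose a median of $\psi$ on the rows and one on the columns, and label them $\mu_-\le\mu_+$. At least $mn/4$ edges join a potential $\ge\mu_+$ to a potential $\le\mu_-$. Each carries current at least $\mu_+-\mu_-$, so $\mu_+-\mu_-\le4/k^2$.

For $\eta>0$, consider the band $[\mu_--\eta,\mu_++\eta]$. A vertex above the band has at least $k/2$ neighbors of potential $\le\mu_+$, so it sends at least $k\eta/2$ across that level. There are thus at most $2/(k\eta)$ vertices above the band, and likewise at most that many below it. A current-carrying edge not contained in the band leaves a vertex above it or enters a vertex below it. These edges contribute at most $4/(k\eta)$ to $\|f\|_2^2$.

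For the edges contained in the band, integration over its levels gives
$$
\sum f_e^2\le\rho\sum|f_e||d_e|\le\rho\,(2\eta+4/k^2).
$$
Taking $\eta=\sqrt{2/(k\rho)}$, we obtain
$$
\|f\|_2^2\le4\sqrt2\,x+4x^2/k\le(4\sqrt2+8/7)\,x\le7x.\qquad∎
$$

### A.3. Proof of Theorem 3

Let $X\in\{P,Q\}$ and $\|x\|_2=1$. Weighted orthogonality gives $\|R_Xx\|_2,\|EM_Xx\|_2\le\sqrt\rho$. Lemma 2 gives $\|EM_Xx\|_\infty\le\sqrt\Phi$ and $\|R_Xx\|_\infty\le\sqrt{2k}$. Hence $\|R_Xx\|_4^2$ is bounded by each of
$$
\|R_Xx\|_2^2\le\rho,\qquad2+2\|EM_Xx\|_2\|EM_Xx\|_\infty\le2+2\sqrt{\rho\Phi},\qquad\sqrt{mn}\,\|R_Xx\|_\infty^2\le2k\sqrt{mn}.
$$
It is therefore at most $\Gamma$. For unit vectors $x,y$, Lemma 1 and Hölder's inequality yield
$$
\langle y,(H_P-H_Q)x\rangle\le\|P-Q\|_2\|R_Py\|_4\|R_Qx\|_4\le\Gamma\|P-Q\|_2.
$$
Put $g=\nabla\ell(Q)$ and $h=\nabla\ell(P)-g$, so that $\|g\|_2\le C_1$ and $\|h\|_2\le C_2\|P-Q\|_2$. Then
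$$
-\lambda e_C=(H_P-H_Q)g+H_Ph.
$$
Since $0\preceq H_P\preceq D_P\preceq\min\{\sigma_+,1\}I$, both (6) and (8) follow.

By Lemma 1 and (9), each coordinate of $e_{ab}$ equals, up to sign,
$$
\langle d_{st}\odot R_Qg,\ P-Q\rangle+\langle f_{st},h\rangle,\tag{10}
$$
where $d_{st},f_{st}$ belong to the network $P$. Using (5) and $\Phi\ge2/k$,
$$
\|d_{st}\odot R_Qg\|_2\le\|d_{st}\|_\infty\|g\|_2+\|d_{st}\|_2\|EM_Qg\|_\infty
\le\frac{C_1}{\sigma_-}\Big(\frac2k+\sqrt{\frac{2\Phi}k}\Big)\le\frac{3C_1}{\sigma_-}\sqrt{\frac\Phi k}.
$$
Together with $\|f_{st}\|_2\le\sqrt\Phi$, this proves (7). ∎

### A.4. Proof of Theorem 4

For a vertex set $U=I\cup J$, put $\beta(U)=a(I)-b(J)$. In any plan, the total weight of the edges between $U$ and its complement is
$$
\operatorname{cut}(U)=P(I\times J^c)+P(I^c\times J)\ge|\beta(U)|.
$$

**(a), upper bound.** Let $N=m+n$. Order the vertices by decreasing potential of a unit current in $P$, and let $U_l$ consist of the first $l$ vertices. No current enters $U_l$, and at most one unit leaves it. The gap between the $l$-th and the next potential is therefore at most $1/|\beta(U_l)|$.

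The numbers $0,\beta(U_1),\dots,\beta(U_{N-1})$ are $\Delta$-separated, because each difference is $\pm\beta$ of a nonempty proper vertex set. Thus the $j$-th smallest of the $|\beta(U_l)|$ is at least $\lceil j/2\rceil\Delta$. Summing the gaps,
$$
\mathcal R_{st}\le\frac1\Delta\sum_{j=1}^{N-1}\frac1{\lceil j/2\rceil}\le\frac{2\log(2N)}\Delta .
$$
Now apply Lemma 2(a) to (10).

**(a), lower bound.** Choose $U=I\cup J$ with $\beta(U)=\Delta$, passing to the complement if necessary. There is a plan $X$ with $\operatorname{cut}(U)=\Delta$ that vanishes on some edge $e$ of this cut:

- If $J\neq\emptyset$ and $I\ne[m]$, supply the columns $J$ entirely from the rows $I$, and take $e\in I^c\times J$.
- If $J=\emptyset$, then $I$ is a single row of mass $\Delta$. Every column has mass at least $\Delta$, so this row can be sent to a single column. The case $I=[m]$ is symmetric.

The plan $X$ is connected, since all its cuts have weight at least $\Delta$. Let the loss be $\langle g,\cdot\rangle$ with $g$ the indicator of $e$, and set $X'=X+\Delta g$. Then $M_Xg=0$.

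In $X'$ the cut has weight $2\Delta$, so the resistance $\mathcal R_e$ between the endpoints of $e$ is at least $1/(2\Delta)$. By (9), $(EM_{X'}g)_e=\Delta\mathcal R_e\ge1/2$, and so $\|M_{X'}g\|_\infty\ge1/4$. The matrix $Q=X'/(1+\Delta)$ satisfies $M_Q=M_{X'}$ and $\|X-Q\|_1\le2\Delta$. This gives the ratio $1/(8\Delta)$.

Finally, mix $X$ and $Q$ with a vanishing multiple of $ab^\top$. The map $M$ is continuous at connected matrices, and every positive plan $P$ is optimal for the cost $-\lambda\log P$.

**(b)** Choose nontrivial $I,J$ with $a(I)=b(J)=\theta$. Positivity of $a,b$ gives $0<\theta<1$. Let $P_0$ equal $a_ib_j/\theta$ on $I\times J$, equal $a_ib_j/(1-\theta)$ on $I^c\times J^c$, and vanish elsewhere. Set $P=(1-\epsilon)P_0+\epsilon ab^\top$. Its two off-diagonal blocks both have mass $\epsilon\theta(1-\theta)$.

Obtain $K$ from $P$ by doubling the rows $I$ and halving the columns $J$. Then $P$ is optimal for $C=-\lambda\log K$. The marginals of $K$ are $a,b$ up to factors $1+O(\epsilon)$. For fixed $\tau$, induction gives $P^{(\tau)}_{ij}=K_{ij}(1+O(\epsilon))$, and in particular $\|P-P^{(\tau)}\|_1\to0$ as $\epsilon\to0$.

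Let the loss be $\langle g,\cdot\rangle$ with $g$ the indicator of $I\times J^c$. For $X\in\{P,P^{(\tau)}\}$, write $EM_Xg=\partial\psi$. These drops are bounded by Lemma 2(a), and
$$
\sum X_e(\partial\psi)_e^2\le\sum X_eg_e^2=O(\epsilon).
$$
Hence they tend to zero on both diagonal blocks. After adding a constant, $\psi=x+o(1)$ on $I\cup J$ and $\psi=o(1)$ elsewhere, for a bounded $x=x(\epsilon)$. Summing the divergence in (1) over $I\cup J$ gives
$$
(1-x)\,X(I\times J^c)-x\,X(I^c\times J)=o(\epsilon).
$$
Thus $x\to1/2$ for $P$ and $x\to4/5$ for $P^{(\tau)}$. An entry of $Ee_{ab}$ tends to $-3/10$, so $\liminf\|e_{ab}\|_\infty\ge3/20>1/7$. ∎

### A.5. Proof of Theorem 5

Abbreviate $\mathcal D=\mathrm{KL}(Q\|P)$ and $z=P-Q$.

**The corrected plan.** Since $E^\top P=[a;\tilde b]$, line 1 gives $P-Q^+=R_Q^\top z$. Both $P$ and $Q$ are scalings of $K$, so $w=\log(P\oslash Q)$ lies in the range of $E$. Therefore $R_Q^\top(Q\odot w)=H_Qw=0$, and
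$$
P-Q^+=R_Q^\top(z-Q\odot w).
$$
The entries of $z-Q\odot w$ are the nonnegative summands of $\mathcal D$. Lemma 2(a) now gives
$$
\|P-Q^+\|_1\le2k\,\mathcal D,\qquad\|P-Q^+\|_2\le\sqrt{2k}\,\mathcal D.\tag{11}
$$

**The change of projection.** With $g=\nabla\ell(Q^+)$, let $\zeta=(R_P-R_Q)g$ and $S=\|z\odot\zeta\|_1$. As $\zeta$ lies in the range of $E$, we have $\langle P\odot\zeta,R_Pg\rangle=\langle Q\odot\zeta,R_Qg\rangle=0$. Consequently,
$$
\sum_e(P_e+Q_e)\zeta_e^2=-\langle z\odot\zeta,\ R_Qg+R_Pg\rangle\le2\sqrt{2k}\,C_1S.
$$
For $p,q>0$,
$$
\frac{(p-q)^2}{p+q}\le2(\sqrt p-\sqrt q)^2\le2\Big(q\log\frac qp-q+p\Big),
$$
where the second inequality uses $\log\sqrt{p/q}\le\sqrt{p/q}-1$. Cauchy–Schwarz thus gives $S^2\le2\mathcal D\cdot2\sqrt{2k}\,C_1S$, that is, $S\le4\sqrt{2k}\,C_1\mathcal D$. Together with (11), this shows
$$
\xi:=z\odot\zeta+(P-Q^+)\odot R_Qg\quad\text{satisfies}\quad\|\xi\|_1\le\sqrt{2k}\,(2k+4)\,C_1\mathcal D.\tag{12}
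$$

**The outputs.** Lemma 1 with $X=Q$ and $X'=P$ gives
$$
H_Pg=H_Qg+R_Q^\top(z\odot R_Pg),\qquad M_Pg=M_Qg+L_Q^{-1}E^\top(z\odot R_Pg).
$$
In Algorithm 1, $y=H_Qg+(Q^+-Q)\odot R_Qg$. Hence $-\lambda\widehat G_C=R_Q^\top y$ and $\widehat G_{ab}$ are given by the same two right-hand sides, with $z\odot R_Pg$ replaced by $(Q^+-Q)\odot R_Qg$. The difference of these two vectors is $\xi$. With $h=\nabla\ell(P)-g$, we obtain
$$
-\lambda\big(G_C(P)-\widehat G_C\big)=R_Q^\top\xi+H_Ph,\qquad G_{ab}(P)-\widehat G_{ab}=L_Q^{-1}E^\top\xi+M_Ph.
$$
By Lemma 2(a) and (9),
$$
\|R_Q^\top\xi\|_2\le\sqrt{2k}\|\xi\|_1,\quad\|L_Q^{-1}E^\top\xi\|_\infty\le\mathcal R(Q)\|\xi\|_1,\quad\|M_Ph\|_\infty\le\sqrt{2k}\|h\|_2 .
$$
Also $\|H_Ph\|_2\le\|h\|_2\le\sqrt{2k}\,C_2\mathcal D$ by (11). Inserting (12) proves both bounds. ∎

### A.6. Proof of Theorem 6

**(a), reduction.** Let $X$ have entries in $[1,\rho]$. Let $g\ne0$ have entries summing to zero, and suppose that $r=R_Xg$ vanishes on at least a quarter of the entries. We claim that, for all $s\neq t$,
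$$
A_1\ge\frac{\|r\|_4^2}{2\|g\|_2^2},\quad A_2\ge\frac{\|H_Xg\|_2}{\rho\|g\|_2},\quad B_1\ge\frac{\|d_{st}\odot r\|_2}{4\|g\|_2},\quad B_2\ge\frac{\|M_Xg\|_\infty}{\|g\|_2}.\tag{13}
$$

First take any $X$ with entries in $(1,\rho)$ and any unit vector $z$ with sum zero. Set
$$
\sigma_-=1/\|X\|_1,\qquad\sigma_+=\rho\sigma_-,\qquad P=\sigma_-X,\qquad Q=\sigma_-(X+\epsilon z).
$$
For small $\epsilon$ this is a valid instance, with cost $-\lambda\log P$ and the marginals of $P$. Use the loss $\langle g,\cdot\rangle$ and let $\epsilon\to0$. Lemma 1, (9) and $|\chi_{st}^\top\phi|\le2\|\phi\|_\infty$ give
$$
A_1\|g\|_2^2\ge\langle z,r\odot r\rangle,\qquad2B_1\|g\|_2\ge\langle z,d_{st}\odot r\rangle.\tag{14}
$$
Next take $z=g/\|g\|_2$ and the loss $\frac12\langle z,\cdot-Q\rangle^2$. Then $C_2=1$, $C_1=O(\epsilon)$, $\nabla\ell(Q)=0$ and $\nabla\ell(P)=P-Q$. This gives the bounds on $A_2,B_2$ in (13). By continuity, these bounds and (14) extend to entries in $[1,\rho]$.

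If a vector $y\neq0$ vanishes on a quarter of its entries, its centered version $y_0$ satisfies $\|y_0\|_2\ge\|y\|_2/2$ by Cauchy–Schwarz. Then $z=y_0/\|y_0\|_2$ has $\langle z,y\rangle\ge\|y\|_2/2$. Applying this in (14) proves (13).

**A block.** Let $X$ equal $\rho$ on a $2\times2$ block and one elsewhere. Let $g$ be a $\pm1$ checkerboard on that block and zero elsewhere. Then $r=g$ by (1), so $A_1\ge1/4$ and $A_2\ge1$.

The other two examples follow a common recipe. Let $X_{ij}=1+W_{ij}$. Let $\psi$ sum to zero over the rows and over the columns, so that $\partial\psi$ has divergence $n\psi$. Choose another flow $Y$ with divergence $n\psi$ and set
$$
g=(Y+W\odot\partial\psi)\oslash X .
$$
Then $X\odot(g-\partial\psi)=Y-\partial\psi$ is divergence-free. By (1),
$$
r=g-\partial\psi,\qquad\|M_Xg\|_\infty\ge\tfrac12(\max\psi-\min\psi).
$$
In both examples, $g$ sums to zero by antisymmetry. Moreover, $\psi$ and $g$ involve at most half of the rows and half of the columns, so $r$ vanishes on at least a quarter of the entries.

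**Two stars, for $\rho\le4n$.** Put $\varrho=\min\{\rho,n\}$ and $q=\lceil n/(4\varrho)\rceil$, so that $q\le\min\{n/2,2n/\varrho\}$. Choose two rows $s,t$. Let $\psi_s=1$, $\psi_t=-1$ and $\psi=0$ elsewhere. On the edges from these rows to the first $q$ columns, set $W=\varrho-1$ and $Y=\pm n/q$. Set both to zero elsewhere.

Then $|g|\le5$ on $2q$ entries, so $\|g\|_2^2\le100n/\varrho$. Computing divergences shows $d_{st}=\partial\psi/(n+q(\varrho-1))$. On the remaining $2(n-q)\ge n$ entries of the two rows, $|r|=1$ and $|d_{st}|\ge1/(3n)$. Since $\varrho\ge\rho/4$, (13) gives
$$
A_1\gtrsim\rho/\sqrt n,\qquad B_1\gtrsim\sqrt\rho/n,\qquad B_2\gtrsim\sqrt{\rho/n}.
$$
Together with the block example, this proves (a) in this range.

**A path, for $\rho>4n$.** Put $q=\min\{\lfloor\sqrt{\rho/n}\rfloor,\lfloor n/4\rfloor\}\ge2$. By (4), $\Phi\lesssim q$ and $\Gamma\lesssim n^{1/2}q^{3/2}$. Take a simple path $v_{-q},\dots,v_q$ whose ends $t=v_{-q}$ and $s=v_q$ are rows. Define
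$$
\psi(v_l)=l\quad(|l|<q),\qquad\psi(v_{\pm q})=\pm(q-1)/2,
$$
and $\psi=0$ off the path. Set $W=n$ on the two end edges, $W=\rho-1$ on the other path edges, and $W=0$ elsewhere. Let $Y$ be the flow on the path with divergence $n\psi$.

On the end edges, $Y=-W\odot\partial\psi$, so $g=0$. On the other path edges, $|\partial\psi|=1$ and $|Y|\le n\|\psi\|_1\le nq^2\le\rho$, so $|g|\le2$. Thus $\|g\|_2^2\le8q$.

At least $3q/4$ rows satisfy $|\psi_i|\ge q/4$, including $s$. For each of the at least $n/2$ columns $j$ off the path, $r_{ij}=-\psi_i$. Hence $\|r\|_4^4\gtrsim nq^5$.

Reflection of the path preserves $X$ and exchanges $s,t$. The potential of the unit current can therefore be chosen antisymmetric. It then vanishes off the path and equals $\mathcal R_{st}/2$ at $s$. The total weight at $s$ is $2n$, so $\mathcal R_{st}\ge1/(2n)$. The edges from $s$ to the columns off the path now give $\|d_{st}\odot r\|_2\gtrsim q/\sqrt n$. By (13),
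$$
A_1\gtrsim n^{1/2}q^{3/2},\qquad B_1\gtrsim\sqrt{q/n},\qquad B_2\gtrsim\sqrt q .
$$
This completes (a).

**(b)** Put $q=\lfloor k/4\rfloor$, $p=\lceil m/2\rceil$, $p'=m-p$ and $n_0=n-q$. Build a tree on $p$ rows and $q$ columns as follows. Join the columns in a path using $q-1$ rows. Attach the other rows as leaves to the two end columns, at least $m/8$ to each. Let $T\in\mathbb R^{p\times q}$ equal $1/2$ on path edges, one on leaf edges, and zero elsewhere. All its row sums are one. For $\epsilon>0$ and $0\le\delta<1$, define
$$
X(\delta)=\begin{bmatrix}T&(\epsilon+\delta/p)\,\mathbf 1_{p\times n_0}\\0&(1-\delta/p')\,\mathbf 1_{p'\times n_0}\end{bmatrix}=X(0)+\delta Z .
$$
These matrices are connected, are scalings of one another, and have the same column sums.

Apply a Sinkhorn iteration with the marginals of $X(0)$ to $X(\delta)$, where $\delta>0$. Row normalization makes the lower right entries one, and gives the upper right entries a common value in $(\epsilon,\epsilon+\delta/p)$. Column normalization restores $T$ and preserves the ratio of these two values. The result is $X(\delta')$ with $0<\delta'<\delta$. After $\tau$ iterations we therefore reach $X(\delta_\tau)$ with $0<\delta_\tau<\delta$.

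Choose $\psi$ on the tree to increase by one along each path edge and to be constant across leaf edges. Shift it to sum to zero over the $p$ upper rows, and set $\psi=0$ off the tree. One end column has $|\psi|\ge q-1$, so
$$
\sum_{i\le p}\psi_i^2\ge m(q-1)^2/8.
$$
Let $Y$ be the tree flow with divergence $\epsilon n_0\psi_i$ at each row and zero at each column. Set $g=\partial\psi+Y\oslash T$ on the tree edges and $g=0$ elsewhere. Then $X(0)\odot(g-\partial\psi)$ is divergence-free, so $r:=R_{X(0)}g=g-\partial\psi$. Fix $\epsilon$ small enough that $\|g\|_2^2\le2q$. We have
$$
\langle Z,r\odot r\rangle=\frac{n_0}p\sum_{i\le p}\psi_i^2\gtrsim nq^2,\qquad\|Z\|_2^2=\frac{n_0}p+\frac{n_0}{p'}\lesssim\frac nm .
$$
By Lemma 1,
$$
\liminf_{\delta\to0}\frac{\|(H_{X(\delta_\tau)}-H_{X(0)})g\|_2}{\|g\|_2\,\|X(\delta_\tau)-X(0)\|_2}\ge\frac{\langle Z,r\odot r\rangle}{\|g\|_2^2\|Z\|_2}\gtrsim k\sqrt{mn}.
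$$
Fix a sufficiently small $\delta>0$.

It remains to make the instance positive. Replace the zeros of $X(0)$ by $\eta>0$ and normalize to unit mass, obtaining $P$. Let $a,b$ be its marginals. Obtain $K$ from $P$ by the scaling that takes $X(0)$ to $X(\delta)$, and put $C=-\lambda\log K$. Then $P$ is the optimal plan. As $\eta\to0$, the pair $(P,P^{(\tau)})$ tends to $(X(0),X(\delta_\tau))/\|X(0)\|_1$. The map $H$ is homogeneous of degree one and continuous at connected matrices. The loss $\langle g,\cdot\rangle$ therefore gives the claim for small $\eta$. ∎
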